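# How Many Monitors Stop a Socialbot? An Approximate Menger Theorem for Adaptive Friending

Claude

*Autonomous unpublished manuscript*

**Abstract**—The vulnerability of an online social network (OSN) to a socialbot has been measured by the number of friend requests that the bot needs, because requests lead to detection. We study detection itself. A defender secretly monitors some users, and an adaptive bot tries to collect benefit $Q$ without contacting any of them. Both sides know the same model, in which friendships and users are independent. Benefit comes from befriended users and revealed edges, requests may be repeated, and mutual friends convince a user independently given her hidden trust level. We show that on every topology the number of monitors needed is governed by the *width* $\nu$, the expected value of a minimum cut in the realized network. Up to scaling the acceptance and uncertain link probabilities by $1-\varepsilon$, an expected $\Omega(\varepsilon\alpha\nu)-1$ monitors are necessary and $O(\nu\log(1/\varepsilon)/(\varepsilon\alpha))$ are sufficient. Here $\alpha$ is the share of the total rise in acceptance that is due to the first mutual friend. The factors do not depend on the size or depth of the network, on $Q$, or on how rarely strangers are accepted. Both the attack and the defense are computed in randomized polynomial time. The scaling and the factor $1/\varepsilon$ in the upper bound are unavoidable.

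**Index Terms**—Socialbot Attacks; Network Monitoring; Adaptive Algorithms; Min-Max Theorems; Percolation.

## 1 Introduction

A socialbot collects private content by befriending users, and each success helps it because people more readily accept someone with whom they share friends [2]. Li, Smith, Pan, Dinh and Thai [1] measure this threat by *Min-Friending*, the least number of requests with which an adaptive bot gains benefit $Q$. They give two reasons for this measure. A bot that sends many requests is likely to be noticed, and the users it needs are natural candidates for protection.

The request count does not settle either matter. One short chain of gullible users makes the count small, yet one monitor guards that chain. Many long disjoint chains may require many requests and also many monitors. We would like to know how much monitoring a network needs against *every* adaptive bot, and where the monitors should go.

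We call this problem *Min-Monitoring*. If the network is deterministic and the bot needs one target, Menger's theorem answers it: the bot picks one of many disjoint paths at random, and the defender watches a minimum cut. Both strategies break down under uncertainty. The bot cannot see which paths will work, and it is exposed at every refusal and dead end. The defender cannot see the minimum cut, which changes with the realization. Moreover, an approximation that loses a constant factor at each hop is useless on a deep network.

We show that Menger's answer nevertheless survives, up to a small change in the probabilities. Let $M(G)$ be the expected number of monitors needed on an instance $G$, and let $\nu(G)$ be its expected minimum cut. Let $G^\varepsilon$ be the instance with its acceptance and uncertain link probabilities damped by $1-\varepsilon$. For the model of Section 2 and $0<\varepsilon\le1/2$, our contributions are the following.

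- We prove the approximate min-max theorem
$$1+M(G)=\Omega\big(\varepsilon\alpha\,(1+\nu(G^\varepsilon))\big),\qquad M(G^\varepsilon)=O\Big(\frac{\log(1/\varepsilon)}{\varepsilon\alpha}\,\nu(G)\Big).$$
- We design a polynomial-time attack that contacts each user with probability $O(1/(\varepsilon\alpha\nu(G^\varepsilon)))$. Its failure probability is exponentially small in $\varepsilon\alpha\nu(G^\varepsilon)$.
- We design a polynomial-time defense that attains the upper bound against bots of unlimited computing power.
- We derive a min-max theorem for local search in site percolation on any finite digraph. We also show that the damping and the factor $1/\varepsilon$ are needed in the upper bound, and that the lower bound must depend on $\alpha$.

These results do not approximate the request count of [1], and they do not cover general friend-of-friend benefits.

**Related Work.** Li et al. [1] build on adaptive submodularity [4] and state a ratio of $\delta\ln Q$ for greedy friending. Here $\delta$ is the largest factor by which an acceptance probability can change, so the ratio is infinite if some users accept only friends of friends. Tong et al. [5] approximate the number of invitations needed to reach one target in a threshold model. The closest work on defense is that of Paradise et al. [3], who compare heuristic monitor placements by simulation.

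The closest min-max result is due to Washburn and Wood [6]. They use network flows to solve a game in which an evader chooses a path in a known graph and an inspector chooses an arc. Their evader never has to search. Garrec and Scarsini [7] study a game on a stochastic network, with search time as the payoff. Local search in percolated graphs has been analyzed for particular graph families, where it can be exponentially costlier than global search [8], [9]. Our notion of exposure is known as *revealment* in the theory of Boolean functions [10]. We know of no earlier characterization of it for local search on arbitrary graphs.

Several of our tools have precedents. Trigger sets come from Kempe et al. [14]. Our boundary sum $\Psi$ is a variant of the quantity $\varphi_p(S)$ of Duminil-Copin and Tassion [11]. Comparing two nearby probabilities is the sprinkling method of percolation theory; see [13] for a recent use on general transitive graphs. The change of measure in Lemma 5 adapts an argument of Aizenman et al. [12]. Our ranking procedure resembles dual ascent [15] and index rules for branching bandits [16], and we mix rankings by multiplicative weights [17]. The main new step is to charge one ranked exploration separately across each of a family of nested cuts, so that the losses do not multiply with depth.

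**Organization.** Section 2 defines the problem and reduces it to exploring a site network. Section 3 describes the attack and the defense, which Section 4 analyzes. Section 5 evaluates the bounds on model networks, and Section 6 concludes.

## 2 Problem Models and Preliminaries

### 2.1 Friending under Monitoring

The bot $s$ starts with no friends and sends requests one at a time. When a user accepts, the bot sees her friend list. Unlike in [1], a user who refuses may be asked again. The bot is *detected* when it first contacts a monitored user, and it *wins* if it has gained benefit $Q>0$ before then. Our defense also applies to bots that ask each user only once, since they are a special case.

### 2.2 Network Models

There is a set $V$ of $n$ users and a set $E$ of possible undirected friendships. Each $e\in E$ exists independently with probability $p_e>0$. We call $e$ *known* if $p_e=1$, and *uncertain* otherwise.

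**Friend Request Acceptance Model.** User $u$ *accepts strangers* with probability $\rho_u$. Independently, she has a random trust level $\beta_u\in[0,1]$. Given $\beta_u$, each possible friend *convinces* her independently with probability $\beta_u$. These private variables are drawn once, independently across users and independently of the edges.

She accepts a request if she accepts strangers or if a current mutual friend convinces her. With $k$ mutual friends, a first request therefore succeeds with probability
$$\mathrm{accept}_u(k)=\rho_u+(1-\rho_u)\,\mathbb E\big[1-(1-\beta_u)^k\big].\tag{1}$$
Throughout, $\alpha\in(0,1]$ is a number with $\mathbb E[\beta_u]\ge\alpha\Pr[\beta_u>0]$ for all $u$. Thus the first mutual friend supplies at least a fraction $\alpha$ of the whole rise of (1).

Constant acceptance has $\alpha=1$. So does any rule that depends only on whether a mutual friend exists, even if $\rho_u=0$.

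The curve $\rho_0+\rho_1\ln(1+k)$ fitted to Facebook data in [1] is not exactly of the form (1), but it is close for small $k$. Take $\rho_u=\rho_0$ and $\beta_u=1-e^{-x}$. Give $x$ the density $\rho_1e^{-x}/((1-\rho_0)x)$ on $[0.016,\infty)$, with the remaining mass at $0$. Since $\int_0^\infty(1-e^{-kx})e^{-x}\,dx/x=\ln(1+k)$, the error is at most $0.004k$. One can take $\alpha=0.18$ here.

**Information Benefit Model.** A friend set $F$ has benefit
$$f(F)=\sum_{u\in F}B_f(u)+\sum_{e\text{ exists},\ e\cap F\ne\emptyset}B_i(e),$$
where all terms are nonnegative. These are the friend and edge benefits of [1]. Putting benefit $Q$ on a target and on her edges expresses the goal of coming within two hops of her.

Statements about running time assume rational data and explicitly listed finite distributions for the $\beta_u$. The other statements hold for all distributions.

### 2.3 Problem Definitions and Formulations

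**Definition 1 (Min-Monitoring).** *A defense is a random set of users, independent of the realization. The bot knows its distribution. The monitoring number $M(G)$ is the infimum of the expected sizes of defenses against which every bot wins with probability at most $1/2$.*

The *exposure* of a bot is the maximum, over users, of the probability that it ever contacts that user when run without monitors. A bot of exposure $r$ meets a defense of expected size $k$ with probability at most $kr$. If that bot gains $Q$ with probability at least $3/4$, then
$$M(G)\ge 1/(4r).\tag{2}$$

**Definition 2 (Width).** *In a given realization, let $F(P)$ be the set of users that can eventually be befriended without contacting $P\subseteq V$. The width is*
$$\nu(G)=\mathbb E\Big[\min_{P\subseteq V}\big(|P|+f(F(P))/Q\big)\Big].$$

The inner minimum is a minimum cut problem, so $\nu$ can be estimated by sampling. Suppose the goal is to befriend one member of a target set. Then $\nu$ is the expected maximum number of disjoint chains of convincing friends that lead from users who accept strangers to that set.

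**Definition 3 (Damping).** *The instance $G^\varepsilon$ is obtained by multiplying every $\rho_u$ and every uncertain $p_e$ by $1-\varepsilon$, and by resetting each $\beta_u$ to zero with probability $\varepsilon$.*

Damping preserves $\alpha$ and the known edges. It multiplies each value of (1) by a factor in $[1-\varepsilon,1]$.

### 2.4 Reduction to Site Networks

It is convenient to treat all sources of randomness alike.

**Definition 4 (Site Network).** *A site network $S$ is a digraph on a root $s$ and a set $U$ of $m$ sites. Site $z$ has a weight $w_z\in[0,1]$ and a random trigger set $T_z$ of in-neighbors. The trigger sets are independent. With $p_z=\Pr[T_z\neq\emptyset]$, they satisfy:*

*(A1) $\Pr[x\in T_z]\ge\alpha p_z$ for every in-neighbor $x$ of $z$.*

*(A2) For every set $Z$, the law of $T_z$ given $T_z\cap Z=\emptyset$ is stochastically dominated by the law of $T_z$.*

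Initially only $s$ is *active*. A *probe* of $z$ reveals whether $T_z$ contains an active vertex, and activates $z$ if it does. The goal is to activate total weight at least $1$. Exposure is defined for probes as it was for requests. The network $S^\varepsilon$ empties each trigger set independently with probability $\varepsilon$, which preserves (A1) and (A2).

An arc $x\to z$ is *live* if $x\in T_z$. For the digraph $H$ of live arcs, put
$$\mu(H)=\min_{P\subseteq U}\big(|P|+w(\text{sites reachable from }s\text{ in }H-P)\big),\qquad \nu(S)=\mathbb E[\mu(H)].$$
By the max-flow min-cut theorem, $\mu(H)$ is also the largest total amount of a *packing*. A packing assigns nonnegative amounts to simple live paths from $s$ to sites. The paths containing a site $z$ carry at most $1$ in total, and those ending at $z$ carry at most $w_z$.

**Lemma 1.** *Every instance $G$ has a site network $S$ of polynomial size, with the same $\alpha$, such that $S^\varepsilon$ is the site network of $G^\varepsilon$ and the following hold.*

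*(a) $\nu(G)/4\le\nu(S)\le2\nu(G)$.*

*(b) A probing strategy of exposure $r$ yields a bot of exposure at most $2r$ that gains $Q$ whenever the strategy reaches weight $1$.*

*(c) Consider a random set of sites, independent of the trigger sets, of expected size $k$. Suppose that for every strategy the weight $W$ activated before its first probe of this set satisfies $\mathbb E[\min(1,W)]\le\eta/4$. Then some defense of expected size at most $2k$ holds every bot's winning probability to $\eta$.*

*Both conversions take polynomial time.*

*Proof.* Give each user $u$ two sites, $u^\circ$ and $u^\bullet$, which she *owns*. Give each uncertain edge one site, owned by both endpoints. Define the trigger sets as follows.

- The only in-neighbor of $u^\circ$ is $s$. It is a trigger when $u$ accepts strangers.
- The in-neighbors of an edge site are the four sites of its endpoints. All four are triggers if the edge exists, and none is otherwise.
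- Each possible friend $v$ of $u$ contributes a block of in-neighbors of $u^\bullet$. The block is $\{v^\circ,v^\bullet\}$ if their edge is known, and the edge site otherwise. The block is included in the trigger set when $v$ convinces $u$.

Property (A1) follows from the definition of $\alpha$. Property (A2) is immediate for the first two kinds of site. For $u^\bullet$, conditioning on the absence of $j$ blocks reweights $\beta_u$ by the decreasing function $(1-\beta_u)^j$. This makes $\beta_u$, and hence the trigger set, stochastically smaller.

Give an edge site $e$ the raw weight $B_i(e)/(4Q)$. Give each site of $u$ the raw weight
$$\frac1{4Q}\Big(B_f(u)+\sum_{\text{known }e\ni u}B_i(e)\Big).$$
Let $w$ be the raw weight capped at $1$. Capping does not change $\mu$, since a reachable site of capped weight $1$ can be moved into the cut at no extra cost.

(a) Delete both sites of every user in a set $P$. By induction along paths, the owners of the reachable user sites are exactly $F(P)$. The reachable edge sites are the existing uncertain edges that meet $F(P)$. Each term of $f(F(P))$ is counted between one and four times. Hence the reachable raw weight lies between $f(F(P))/(4Q)$ and $f(F(P))/Q$. This gives the upper bound.

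Conversely, given a set $P'$ of sites, let $P$ be its set of owners. Then $|P|\le2|P'|$, and deleting the user sites of $P$ makes all of $P'$ unreachable. This gives the lower bound.

(b) The bot simulates the strategy, maintaining that the owner of every active user site is a friend. It answers probes of edge sites from the friend lists it has seen.

To probe a site of a non-friend $u$, it sends her a request. Neither site of $u$ is active, so each active in-neighbor of $u^\bullet$ comes from a real mutual friend. A refusal therefore implies that the probe fails.

If $u$ accepts, the bot samples a copy of her private variables from their law given her responses so far. It answers this probe and all later probes of her sites from the copy. Her true variables never affect the bot again, and replacing them by the copy preserves the joint law of the variables and the history. The simulation thus has the correct distribution.

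A user is contacted only if one of her two sites is probed. The bot's benefit is at least $Q$ times the active weight.

(c) Monitor the owners of the chosen sites. Simulate a request to $u$ by probing both her sites and, if she accepts, all edge sites at $u$. A winning bot contacts no monitored user, so the simulation probes none of the chosen sites. It activates weight at least $1/4$. Markov's inequality completes the proof. □

## 3 Attack and Defense Strategies

### 3.1 A Ranked Attack

An inactive site is *pending* if it has an active in-neighbor that has not been active during any earlier probe of that site. To *run a list* of distinct sites, we repeatedly probe the first pending site on the list. The run stops when the active weight reaches $1$ or no listed site is pending.

Our lists are built from the paths that an omniscient bot would use. Fix a polynomial-time rule that selects a maximum packing in each realization of $S^\varepsilon$. For $Y\subseteq U$ and $z\in(U\setminus Y)\cup\{s\}$, define the *share*
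$$a_z(Y)=\mathbb E\big[\text{amount on paths whose last vertex outside }Y\text{ is }z\big].$$
For every $Y$, the shares sum to $\nu(S^\varepsilon)$. Let $\hat a_z(Y)$ and $\hat\nu$ be the corresponding averages over $2m^3$ independent samples.

Algorithm 1 takes a price $c_z$ for each site. Every path pays for its last unlisted site at a rate equal to its amount. A site joins the list once it is fully paid for.

```
Algorithm 1: Rank(c)
Input:  positive prices c_z with sum 1
Output: a list of sites
1  Y ← ∅;  b_z ← c_z for every site z
2  while â_s(Y) < ν̂/2 do
3      among z ∈ U∖Y with â_z(Y) > 0, let z* minimize b_z / â_z(Y)
4      τ ← this minimum
5      b_z ← b_z − τ·â_z(Y) for every z ∈ U∖Y
6      append z* to the list and add it to Y
7  return the list
```

Algorithm 2 raises the prices of sites that are probed too often. Only its last line touches the real network.

```
Algorithm 2: Ranked Attack
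Input: a site network S and ε
1  sample 2m³ realizations of S^ε and compute their packings
2  N_z ← 0 for every site z;  R ← max(1, ⌈m ln m⌉)
3  for t = 1, …, R do
4      Λ_t ← Rank(c), where c_z is proportional to 2^(N_z)
5      run Λ_t on a fresh simulated realization of S
6      add 1 to N_z for each site z probed in that run
7  run Λ_t on the real network, for a uniformly random t
```

### 3.2 A Sampled-Cut Defense

For a site $z\notin Y$, let $C(z,Y)$ consist of $z$ and all sites reachable from it by live paths whose other vertices lie in $Y$. This set depends only on the trigger sets in $Y$. Define
$$\theta_\gamma(z,Y)=\mathbb E\big[\min(1,w(C(z,Y)))\big],\quad\text{computed in }S^\gamma.$$
This quantity is nondecreasing in $Y$.

The defender cuts one *simulated* network and guards the region that remains reachable, together with its boundary. A boundary site is monitored according to what the bot could expect to gain behind it.

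```
Algorithm 3: Sampled-Cut Defense
Input:  a site network S, ε, and a positive integer λ
Output: a set of monitored sites for S^ε
1  sample H from S and find a set P₀ attaining μ(H)
2  K ← P₀, plus each other site independently with probability ε/2
3  A ← the sites reachable from s in H − K
4  D ← the sites with an in-neighbor in A ∪ {s}, by a live arc or not
5  x_z ← w_z                          for z ∈ A
6  x_z ← (1−ε)·p_z·θ_ε(z, U∖D)        for z ∈ D∖A
7  monitor each z ∈ D independently with probability 1 − (1−x_z)^λ
```

The values in line 6 need not be computed. One sample of $S^\varepsilon$ yields a coin of bias exactly $x_z$: if $T_z\ne\emptyset$, report heads with probability $\min(1,w(C(z,U\setminus D)))$, and otherwise report tails. Line 7 tosses $\lambda$ independent such coins for $z$ and monitors it if any shows heads.

## 4 Theoretical Performance Analysis

We first show that a run cannot leave much value behind its failed probes unless it gains weight. Both algorithms rest on this fact.

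### 4.1 The Value behind Failed Probes

Fix a list, the set $Y$ of sites in one of its prefixes, and $\gamma\in(0,1)$. Run the list on $S$. Call a state *quiet* if no site of $Y$ is pending. The run probes a site outside $Y$ only from a quiet state.

In a quiet state, let $A$ be the set of active sites and $D$ the set of probed sites. Then $D\cap Y$ consists of exactly those sites of $Y$ that have an active in-neighbor. Put
$$\Psi=\sum_{z\in D\setminus A}p_z\,\theta_\gamma(z,Y\setminus D).\tag{3}$$

**Lemma 2.** *(a) Let $\Psi^*$ be the largest value of $\Psi$ over the quiet states of the run with $w(A)<1$, or $0$ if there are none. Then*
$$\mathbb E[\Psi^*]\le\frac2{\gamma\alpha},\qquad\Pr[\Psi^*\ge x]\le e^{2-\gamma\alpha x/2}.$$

*(b) Let $Y=U$, and continue the run until no site is pending, whatever its weight. The final state satisfies $\mathbb E[e^{\gamma\alpha\Psi/2-w(A)}]\le1$.*

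*Proof.* We replay the run, revealing the same realization in a different order.

Mark each site independently with probability $\gamma$. A *weak test* of $z$ asks the single question whether $z$ is unmarked and has an active trigger. If so, it activates $z$.

A *step* of the replay probes the first pending site on the list. If the probe succeeds, the step then applies weak tests to the inactive sites of $Y$ that have an active in-neighbor, until a full pass activates nothing. Weak tests do not count as probes in deciding what is pending. In case (a), a step begins only while the active weight is below $1$.

The run and the replay have the same active sets at their quiet states, up to stopping. To see this, start either process at the beginning or just after a probe outside $Y$. Before it is next quiet, it activates exactly the sites reachable from the active set by live paths through $Y$. The next probe outside $Y$ is determined by the active sets at the quiet states and by the earlier outside probes. The claim follows by induction. Weights only increase, so neither process stops on the way to a quiet state of weight below $1$.

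Call a step *counted* if it makes the first probe of its site $z$. Let $D'$ consist of $z$ and all sites probed or tested before that step. Define
$$\ell=\gamma\alpha\,p_z\,\theta_\gamma(z,Y\setminus D'),\qquad g=\min(1,\text{weight activated in the step}).$$
We claim that
$$\mathbb E[g\mid\text{history before the step}]\ge\ell.\tag{4}$$

Every question so far concerns one site's trigger set and mark. These pairs therefore remain independent across sites given the history. All that is known about $z$ is that it may have failed some weak tests.

Let $x$ be an active in-neighbor of $z$. By (A1), the event that $z$ is marked and $x\in T_z$ has probability at least $\gamma\alpha p_z$. This event implies the failure of every weak test of $z$, so its conditional probability is no smaller. It also implies that the probe succeeds.

The sites of $Y\setminus D'$ are untouched and independent of $z$. After a successful probe, the step activates everything reachable from $z$ by live paths through their unmarked members. The expected capped weight of this set, including $z$, is $\theta_\gamma(z,Y\setminus D')$. This proves (4).

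Let $L$ and $\Gamma$ be the sums of $\ell$ and $g$ over the counted steps, of which there are at most $m$. For $g\in[0,1]$ we have $e^{-g}\le1-g/2$. Hence (4) gives $\mathbb E[e^{\ell/2-g}\mid\text{history}]\le1$. Iterating over the steps,
$$\mathbb E[L]\le\mathbb E[\Gamma],\qquad\mathbb E[e^{L/2-\Gamma}]\le1.\tag{5}$$

At a quiet state, every $z\in D\setminus A$ has had its counted step, and the set $D'$ of that step is contained in $D$. Monotonicity of $\theta_\gamma$ gives $\gamma\alpha\Psi\le L$.

In case (a), the weight before the last step is below $1$, so $\Gamma\le2$. Both bounds follow from (5), the second by Markov's inequality. In case (b), use $\Gamma\le w(A)$. □

The replay is only a device of the proof. We may use a different replay for each prefix of the same list, always with the same $\gamma$. This is why the depth of the network will not appear in the bounds.

### 4.2 Performance of the Attack

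In this subsection $\nu=\nu(S^\varepsilon)$, and we use (3) with $\gamma=\varepsilon$.

**Lemma 3.** *Every quiet state satisfies*
$$a_s(Y)+\sum_{z\in D\setminus Y}a_z(Y)\le w(A)+\Psi.$$

*Proof.* Fix the state, and draw an independent realization of $S^\varepsilon$ with its packing. The left side is the expected amount on paths whose last vertex outside $Y$ belongs to $D\cup\{s\}$. On such a path, let $z$ be the last vertex in $D\cup\{s\}$. All later vertices lie in $Y\setminus D$.

Suppose $z\in A\cup\{s\}$. No site of $Y\setminus D$ has an in-neighbor in $A\cup\{s\}$, so the path ends at $z$. These paths carry at most $w(A)$ in total.

Now fix $z\in D\setminus A$. The paths assigned to $z$ contain $z$ and end in $C(z,Y\setminus D)$. They carry at most
$$\mathbf 1[T_z\ne\emptyset]\cdot\min\big(1,w(C(z,Y\setminus D))\big).$$
The two factors are independent, so the expectation is at most $p_z\theta_\varepsilon(z,Y\setminus D)$. Summing over $z$ proves the lemma. □

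Call the sample in Algorithm 2 *accurate* if
$$\Big|\sum_{z\in Z}\big(\hat a_z(Y)-a_z(Y)\big)\Big|\le1\quad\text{for all }Y\subseteq U\text{ and }Z\subseteq(U\setminus Y)\cup\{s\}.$$
There are $2\cdot3^m$ such pairs. Each empirical sum averages $2m^3$ independent variables in $[0,m]$. By Hoeffding's inequality, the sample is inaccurate with probability at most $4\cdot3^me^{-4m}\le e^{-m}$.

**Lemma 4.** *Suppose the sample is accurate and $\nu\ge2$. For any prices $c$, run the list $\mathrm{Rank}(c)$ on $S$. The expected total price of the distinct sites probed is at most $20/(\varepsilon\alpha\nu)$. The run fails to reach weight $1$ with probability at most $e^{4-\varepsilon\alpha\nu/4}$.*

*Proof.* Let $Y_j$ be the set $Y$ at the start of iteration $j$ of Algorithm 1, and let $\tau_j$ be that iteration's value of $\tau$. In each iteration the shares of the unlisted sites sum to more than $\hat\nu/2$. No site receives more than its price, and the prices sum to $1$. Since $\hat\nu\ge\nu-1\ge\nu/2$,
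$$\sum_j\tau_j\le2/\hat\nu\le4/\nu.\tag{6}$$

Every listed site is fully paid for, so $c_z=\sum_{j:z\notin Y_j}\tau_j\hat a_z(Y_j)$. If $O$ is the set of sites probed in the run, then
$$\sum_{z\in O}c_z=\sum_j\tau_j\sum_{z\in O\setminus Y_j}\hat a_z(Y_j).\tag{7}$$

Fix $j$ and take $Y=Y_j$. If the run probes outside $Y$, consider the last such probe. It is made from a quiet state with $w(A)<1$. Its site has empirical share at most $1$, and every other site of $O\setminus Y$ already lies in $D$. By accuracy and Lemma 3, the inner sum in (7) is at most $3+\Psi^*$.

By Lemma 2(a), the expectation of this bound is at most $3+2/(\varepsilon\alpha)\le5/(\varepsilon\alpha)$. Together with (6) and (7), this proves the first claim.

For the second claim, let $Y$ be the whole list. The stopping rule of Algorithm 1 and accuracy give
$$a_s(Y)\ge\hat\nu/2-1\ge\nu/2-3/2.$$
A failed run ends in a quiet state with $w(A)<1$. Lemma 3 then gives $\Psi^*\ge\nu/2-5/2$. Apply the tail bound of Lemma 2(a). □

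**Theorem 1.** *Let $S$ be a site network, let $0<\varepsilon\le1/2$, and suppose $\nu=\nu(S^\varepsilon)>0$. On $S$, Algorithm 2 has exposure at most $40/(\varepsilon\alpha\nu)$. It reaches weight $1$ with probability at least $1-e^{5-\varepsilon\alpha\nu/4}$.*

*Proof.* Both claims are trivial if $\nu<2$. Otherwise put $r=20/(\varepsilon\alpha\nu)$. Since $\nu\le m$, we have $m\ge2$ and $r\ge20/m$.

Condition on an accurate sample, and let $\Phi=\sum_z2^{N_z}$. Each iteration multiplies $\Phi$ by one plus the total price of the sites probed in its simulation. By Lemma 4, the final value satisfies $\mathbb E[\Phi]\le me^{rR}$. Jensen's inequality gives, for every site $z$,
$$\frac{\mathbb E[N_z]}R\le\frac{r+(\ln m)/R}{\ln2}\le1.6r.$$
The left side equals the probability that the real run probes $z$.

An inaccurate sample adds at most $e^{-m}\le r/20$ to the exposure. It adds at most $e^{-m}\le e^{-\nu}$ to the failure probability of Lemma 4. □

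### 4.3 Performance of the Defense

**Lemma 5.** *For $0<\varepsilon\le1/2$, the values in Algorithm 3 satisfy*
$$\mathbb E\Big[\sum_{z\in D}x_z\Big]\le\frac{5\ln(2/\varepsilon)}{\varepsilon\alpha}\,\nu(S).$$

*Proof.* Put $S'=S^{\varepsilon/2}$ and $\gamma=\varepsilon/(2-\varepsilon)$. Then $(S')^\gamma=S^\varepsilon$ and $\gamma\ge\varepsilon/2$. Define $\Psi$ by (3) for $S'$, with $Y=U$ and the sets $A,D$ of Algorithm 3. We have $\sum_zx_z\le w(A)+\Psi$.

Consider first the law under which $K$ is independent of $H$ and contains each site independently with probability $\varepsilon/2$. Denote its expectation by $\mathbb E_0$. Emptying the trigger sets of $K$ then gives a realization of $S'$. The sets $A$ and $D$ are those at the end of the run in Lemma 2(b). Hence
$$\mathbb E_0\big[e^{\gamma\alpha\Psi/2-w(A)}\big]\le1.$$

Relative to this law, the pair $(H,K)$ of Algorithm 3 has density $\mathbf 1[P_0\subseteq K]\,(2/\varepsilon)^{|P_0|}$. Therefore
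$$\mathbb E\big[e^{\gamma\alpha\Psi/2-w(A)-|P_0|\ln(2/\varepsilon)}\big]\le1.$$

Since $K\supseteq P_0$, we have $|P_0|+w(A)\le\mu(H)$. Jensen's inequality and $\ln(2/\varepsilon)\ge1$ now give
$$\frac{\gamma\alpha}2\,\mathbb E[\Psi]\le\nu(S)\ln(2/\varepsilon).$$
Adding $\mathbb E[w(A)]\le\nu(S)$ to the resulting bound on $\mathbb E[\Psi]$ proves the lemma. □

**Theorem 2.** *Let $S$ be a site network and $0<\varepsilon\le1/2$. Algorithm 3 monitors at most $5\lambda\,\nu(S)\ln(2/\varepsilon)/(\varepsilon\alpha)$ sites in expectation. For every probing strategy on $S^\varepsilon$, the weight $W$ activated before detection satisfies $\mathbb E[\min(1,W)]\le1/\lambda$.*

*Proof.* Put $q_z=1-(1-x_z)^\lambda$. The union bound gives $q_z\le\lambda x_z$, so Lemma 5 proves the first claim. Comparing $q_z$ with the probability of exactly one head in $\lambda$ tosses also gives
$$q_z\ge\lambda x_z(1-q_z).\tag{8}$$

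Fix $A$ and $D$, and put $Y=U\setminus D$. No arc leads from $A\cup\{s\}$ to $Y$. We follow the strategy while maintaining a set $Z$, initially empty.

At the first probe of a site $z\in D$, reveal whether it is monitored, and stop if it is. Otherwise reveal $T_z$. If $z\in D\setminus A$ and $T_z\neq\emptyset$, add $C(z,Y)$ to $Z$ and reveal the trigger sets of the added sites.

The set $Z$ is closed under live arcs into $Y$, so it contains every active site outside $A$. The revealed information therefore determines the answers to all probes. Given that information, the trigger sets in $Y\setminus Z$ are independent, and each is conditioned only to miss $Z$.

The active weight is at most $w(Z)$ plus the weight of the probed sites of $A$. This total increases only at first probes of sites $z\in D$. We claim that, if $z$ is unmonitored, the conditional expectation of the increase capped at $1$ is at most $x_z$.

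For $z\in A$, the increase is $w_z=x_z$. For $z\in D\setminus A$, the trigger set $T_z$ is still unrevealed, and it is nonempty with probability $(1-\varepsilon)p_z$. The newly added sites lie in $C(z,Y\setminus Z)$. The capped weight of that set is an increasing function of the trigger sets in $Y\setminus Z$. By (A2), its conditional expectation is at most $\theta_\varepsilon(z,Y)$. This proves the claim.

A first probe of $z$ thus causes detection with conditional probability $q_z$. Its expected capped increase is at most $(1-q_z)x_z$, which is at most $q_z/\lambda$ by (8). Summing over first probes gives
$$\mathbb E[\min(1,W)]\le\Pr[\text{detection}]/\lambda\le1/\lambda.\qquad\square$$

### 4.4 The Min-Max Theorem

**Theorem 3.** *Let $G$ be an instance of the model in Section 2.2, and let $0<\varepsilon\le1/2$ and $0<\eta\le1$.*

*(a) If $\nu(G^\varepsilon)>0$, a randomized polynomial-time bot on $G$ has exposure at most $320/(\varepsilon\alpha\nu(G^\varepsilon))$. It gains $Q$ with probability at least $1-e^{5-\varepsilon\alpha\nu(G^\varepsilon)/16}$.*

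*(b) In time polynomial in the input and $1/\eta$, one can sample a defense of expected size at most $100\,\nu(G)\ln(2/\varepsilon)/(\varepsilon\alpha\eta)$ against which every bot on $G^\varepsilon$ wins with probability at most $\eta$.*

*Consequently,*
$$1+M(G)\ge\frac{\varepsilon\alpha}{1280}\big(1+\nu(G^\varepsilon)\big),\qquad M(G^\varepsilon)\le\frac{200\ln(2/\varepsilon)}{\varepsilon\alpha}\,\nu(G).\tag{9}$$

*Proof.* Part (a) combines Theorem 1 with Lemma 1(a) and (b). Part (b) combines Theorem 2, for $\lambda=\lceil4/\eta\rceil\le5/\eta$, with Lemma 1(a) and (c). The algorithms use polynomially many samples and maximum flow computations. A run probes each site at most once per in-neighbor, so it also takes polynomial time.

The second inequality in (9) is part (b) with $\eta=1/2$. The first is trivial if $\varepsilon\alpha\nu(G^\varepsilon)<112$. Otherwise the bot of part (a) succeeds with probability at least $1-e^{-2}>3/4$, and (2) applies. □

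The inequalities in (9) compare two nearby instances. For most values of a common scale factor, the width also approximates the monitoring number of the *same* instance.

**Corollary 1.** *Let $G_t=G^{1-e^{-t}}$ and $0<\xi<1$, and put $\Delta=\xi/(3\ln(n+2))$. For all $t\in[0,1]$ outside a set of measure at most $\xi$, the numbers $1+M(G_t)$ and $1+\nu(G_t)$ are within a factor $O(\log(1/\Delta)/(\alpha\Delta))$ of each other. For fixed $\xi$ and $\alpha$, this factor is $O(\log n\log\log n)$.*

*Proof.* The function $h(t)=\ln(1+\nu(G_t))$ is nonincreasing and takes values in $[0,\ln(n+1)]$. Thus
$$\int_\Delta^1\big(h(t-\Delta)-h(t+\Delta)\big)\,dt\le2\Delta\ln(n+1)\le2\xi/3.$$
Outside a set of measure at most $2\xi/3+\Delta\le\xi$, we have $t\ge\Delta$ and the integrand is at most $1$. For such $t$, put $\varepsilon=1-e^{-\Delta}$. Apply the first inequality of (9) to $G_t$ and the second to $G_{t-\Delta}$. □

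## 5 Evaluations on Model Networks

We now specialize the results to percolation and examine which of their parameters are needed. The evaluations are analytical.

### 5.1 Site Percolation

Let each vertex of a finite digraph be open independently with probability $p$, and fix sets of sources and targets. A *local* algorithm queries only sources and out-neighbors of vertices it has already found open. Let $\nu_p$ be the expected maximum number of vertex-disjoint open paths from the sources to the targets.

**Corollary 2.** *Let $0<\varepsilon\le1/2$ and $q=(1-\varepsilon)p$, and suppose $\nu_q>0$.*

*(a) At density $p$, a local algorithm finds an open source-target path with probability at least $1-e^{5-\varepsilon\nu_q/4}$. It queries each vertex with probability at most $40/(\varepsilon\nu_q)$.*

*(b) At density $q$, every local algorithm that finds such a path with probability at least $3/4$ queries some vertex with probability at least $\varepsilon/(40\,\nu_p\ln(2/\varepsilon))$.*

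*Proof.* Join a root to the sources. Give the targets weight $1$ and the other vertices weight $0$. Let an open vertex have all its in-neighbors as triggers, and a closed vertex none. Then $\alpha=1$, and $\mu$ counts disjoint open paths by Menger's theorem.

Part (a) is Theorem 1. For (b), use Theorem 2 with $\lambda=2$ and argue as in (2). □

### 5.2 Factors Influencing the Bounds

The first example shows that the upper bound needs both the damping and the factor $1/\varepsilon$.

**Theorem 4.** *Fix $0<\varepsilon\le1/2$. There are instances with known edges and $\alpha=1$ for which $M(G^\varepsilon)\ge\nu(G)/(192\varepsilon)$ and $M(G^\varepsilon)/(1+\nu(G^\varepsilon))$ is arbitrarily large.*

*Proof.* Take $k\ge8d$ disjoint complete binary trees of depth $d$. The leaves have $\rho_u=1$ and $\beta_u=0$. Every other user has $\rho_u=0$, and has $\beta_u=1$ with probability $p=1/(2-2\varepsilon)$ and $\beta_u=0$ otherwise. Each tree's root has benefit $Q$, and all other benefits are zero.

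The width is the expected number of reachable roots. Thus $\nu(G)=kx_d$, where $x_0=1$ and $x_{j+1}=p\,x_j(2-x_j)$. This sequence tends to $2\varepsilon$, so $\nu(G)\le3\varepsilon k$ for large $d$. In $G^\varepsilon$ the recursion has $p=1/2$, so $\nu(G^\varepsilon)/k\to0$ as $d\to\infty$.

On $G^\varepsilon$, let the bot contact each leaf independently with probability $q=8/k$. Let it contact every other user as soon as one of her children is a friend. A user at height $j$ becomes a friend with probability $y_j$, where
$$y_0=(1-\varepsilon)q,\qquad y_{j+1}=y_j-y_j^2/2.$$
The exposure is therefore at most $2q$. Since $qd\le1$, we have $y_d\ge y_0-dy_0^2/2\ge q/4$. Some root is befriended with probability at least $1-e^{-2}$. By (2), $M(G^\varepsilon)\ge k/64$, and both claims follow. □

The second example shows that the lower bound in (9) must depend on $\alpha$.

**Theorem 5.** *For every $k\ge2$ there is an instance with $\alpha=1/k$ such that $M(G)\le2\sqrt k$, while $\nu(G^\varepsilon)\ge k/(4e^2)$ for all $\varepsilon\le1/2$.*

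*Proof.* Join $k$ users with $\rho_u=1$ and $\beta_u=0$ to $k$ targets by a complete bipartite graph of known edges. Each target has $\rho_u=0$, $\beta_u=1/k$ and benefit $Q$. All other benefits are zero.

In $G^\varepsilon$, consider a pair consisting of a non-target and a target. With probability at least $(1-1/k)^{2k-2}/(4k)\ge1/(4e^2k)$, the first accepts strangers and convinces the second, and neither belongs to another convincing pair. Such pairs form disjoint chains. Summing over the $k^2$ pairs gives the bound on the width.

Now monitor every user of $G$ independently with probability $k^{-1/2}$. The number $J$ of distinct users contacted before detection satisfies $\Pr[J\ge j]\le(1-k^{-1/2})^j$, so $\mathbb E[J^2]\le2k$. The bot tests at most $J^2/4$ pairs before detection, and each newly tested pair is convincing with probability $1/k$. It therefore wins with probability at most $1/2$. □

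## 6 Conclusion

We measured vulnerability to socialbots by the number of secret monitors needed to stop them. In the model of Section 2, and for fixed $\varepsilon$ and $\alpha$, this number is determined up to constants and damping by an expected minimum cut. A bot that searches blindly can be about as hard to catch as that cut suggests, and a defender can stop it using a cut of one simulated network.

Three extensions remain open. The first is to general friend-of-friend benefits, which many different users can supply. The second is to a defender who sees realized edges that the bot does not; our upper bound still applies there, but our lower bound is not proved. The third is to decide whether the lower bound holds without damping.
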